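# The Exact Trade-off Between Efficiency and Robustness for Multi-Step Causal Excursion Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a micro-randomized trial, causal excursion effects can be estimated with no condition on how fast the nuisance estimators converge. The variance of such globally robust estimators can be exponential in the length of the excursion. A Markov state removes the exponential growth, but the standard efficient estimator then needs nuisance errors of order $o(n^{-1/4})$. We derive the exact efficiency bound at every rate between these extremes. Suppose the transition models have $L_2$ error $\epsilon$, and let $m$ be the largest integer for which $\sqrt n\,\epsilon^m$ does not vanish. With continuous states, the bound is that of a Markov model of order $m$, although the data are known to be Markov of order one. We attain it with a U-statistic that joins trajectory segments from different individuals and has bias of order $\epsilon^{m+1}$ without any smoothness. Averages of orthogonal scores cannot attain it in general. For long trials, finite-sample upper and lower bounds show that the horizon $T$ in the exponent of the minimax risk is replaced by $\min\{T,\log n/(2\log(1/\epsilon))\}$.

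## 1 Introduction

A micro-randomized trial (MRT) assigns a digital intervention to each participant at many decision points, with known probabilities. Its usual estimand is the causal excursion effect (CEE), which compares two policies that depart from the trial policy for one or more decision points (Boruvka et al., 2018; Qian et al., 2021).

For excursions lasting one decision point, Cheng, Bell and Qian (2026) constructed estimators that are efficient under working assumptions and also *globally robust*: the estimating function is unbiased at every value of the nuisance parameter. The nuisance estimators may therefore converge arbitrarily slowly, in contrast to the $o(n^{-1/4})$ rate of double machine learning (Chernozhukov et al., 2018).

Many questions involve longer excursions. Examples are outcomes measured over a window of decision points, and effects under a deployment policy other than the trial policy. Globally robust estimators then carry a product of inverse probability weights, whose variance can grow exponentially with the horizon (Liu et al., 2018). If the history is summarized by a Markov state, the efficiency bound is much smaller. Kallus and Uehara (2020) attain it when products of two nuisance errors are $o(n^{-1/2})$. This leaves open how much of the gain is available to a slower learner.

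We answer this question with three results.

1. We derive the efficiency bound for given error rates $\epsilon_1,\ldots,\epsilon_T$ of the transition models, as a convolution theorem and as an exact minimax constant. The bound is determined by which products of *consecutive* errors are $o(n^{-1/2})$.
2. We construct an estimator that attains the bound. Its bias is controlled by products of as many $L_2$ errors as the analyst chooses.
3. We give a version with polynomial dependence on $T$, and a lower bound that matches its exponent.

As an example, consider the mean outcome under constant treatment in a trial with randomization probability $1/2$. At a simple distribution the Markov efficiency bound is $2$, and the best globally robust estimator has variance $2^T$. With nuisance error $n^{-a}$, the smallest attainable variance is $2$ for $1/4<a<1/2$, $4$ for $1/6<a<1/4$, $8$ for $1/8<a<1/6$, and so on up to $2^T$. Hence the $n^{-1/4}$ condition is necessary for the Markov bound, yet any polynomial rate removes the exponential dependence on $T$.

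We use the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023). They and Jin and Syrgkanis (2025) show that first-order debiasing has the optimal rate for broad classes of functionals. Liu, Mukherjee and Robins (2026) show that it can nevertheless be inadmissible, and Jin, Mackey and Syrgkanis (2025) improve its rate under independent non-Gaussian treatment noise. In our problem the rate $n^{-1/2}$ is always available for fixed $T$, and the nuisance error determines the constant.

The closest precursor of our estimator is that of Shi et al. (2021), who chain observations through a conditional density ratio in a U-statistic and obtain efficiency at slow polynomial rates. Their ratio is assumed bounded and includes a point mass at lag zero, which suits discrete states. We show that with continuous states and a finite horizon, slow rates generally have an unavoidable cost. Higher-order influence functions (Robins et al., 2008) also give high-order products, but leave a truncation bias that is controlled by smoothness. Joining pieces of different trajectories goes back to Fonteneau et al. (2013), and weights over a recent window were studied by Yuan et al. (2021) and Hu and Wager (2023). Our lower bounds hide information in the fine structure of a continuous variable, as in Robins and Ritov (1997) and Shah and Peters (2020). The hard instance for long trials resembles the hidden-state construction of Hu and Wager (2023).

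Section 2 sets out the model and the estimand. Section 3 gives the efficiency bound and the estimator. Section 4 treats many decision points, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Notation and Definition

### 2.1 MRT Data Structure

We observe $n$ independent copies of $O=(X_1,A_1,\ldots,X_T,A_T,X_{T+1})$ with law $P$. The treatment $A_t$ is binary. The state $X_t$ takes values in a standard Borel space and includes the availability indicator $I_t$ and the latest proximal outcome $Y_t$. Put $Z_t=(X_t,A_t)$ for $t\le T$ and $Z_{T+1}=X_{T+1}$. The history is $H_t=(Z_1,\ldots,Z_{t-1},X_t)$, and *step $t$* is the transition from $Z_t$ to $X_{t+1}$.

An *interval* is a set $[s,t]=\{s,\ldots,t\}$. We write $[T]=[1,T]$, $Z_{s:t}=(Z_s,\ldots,Z_t)$, $PF=E_PF(O)$, and $\mathbb P_n$ for the sample average.

**Assumption 2.1.**

1. (Known randomization.) $P(A_t=1\mid H_t)=p_t(X_t)$ for a known function $p_t$.
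2. (Markov state.) The law of $X_{t+1}$ given $Z_{1:t}$ is $r_t(\cdot\mid Z_t)$.
3. (Bounded dependence.) For every $z$, $r_t(\cdot\mid z)$ has a density $k_t(z,\cdot)\le\Lambda$ with respect to the marginal law of $X_{t+1}$.

We call $k_t$ the *dependence ratio*, and write $r_0$ for the law of $X_1$. If $\lambda_t$ denotes the law of $Z_t$, then
$$
P(dz_{1:T+1})=\prod_{t=1}^Tk_t(z_t,x_{t+1})\prod_{t=1}^{T+1}\lambda_t(dz_t).\tag{1}
$$
For functions of $(z_t,x_{t+1})$ such as $\hat k_t-k_t$, the norm $\|\cdot\|$ is that of $L_2(\lambda_t\otimes\lambda_{t+1})$.

Any probabilistic classifier can be used to estimate $k_t$. In a balanced sample of genuine pairs $(Z_t,X_{t+1})$ and pairs taken from two different individuals, $k_t$ is the odds that a pair is genuine.

### 2.2 Causal Excursion Effect and Global Robustness

Let $\pi=(\pi_t)$ be a policy that depends on the current state and uses only actions allowed by the trial. Put
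$$
\rho_t=\frac{\pi_t(A_t\mid X_t)}{P(A_t\mid X_t)},\qquad \rho_{s:t}=\prod_{u=s}^t\rho_u,
$$
and suppose $\rho_t\le\kappa$. Under the usual causal assumptions for MRTs (Cheng, Bell and Qian, 2026, Section 2.2), the mean of a bounded outcome $Y$ under $\pi$ is $E(\rho_{1:T}Y)$.

An excursion of length $\Delta$ follows the trial policy before $t$, assigns treatment $a$ at $t$ if the individual is available, and withholds treatment at the next $\Delta-1$ points. Let $\Phi^a=I_t\,\rho_{t:t+\Delta-1}Y$ for this policy. The marginal CEE with link $g$ is $g(E\Phi^1/EI_t)-g(E\Phi^0/EI_t)$. Time averages of these effects, and least squares projections of identity-link effects on moderators, are also smooth functions of means of known variables. We therefore study
$$
\tau(P)=E_P\,\Phi(O),
$$
where $\Phi$ is an arbitrary known bounded measurable function on the product space.

Because $p_t$ is known, the function
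$$
\Phi_b=\Phi-\sum_{t=1}^T\{A_t-p_t(X_t)\}\,b_t(H_t)
$$
has mean $\tau$ for every bounded $b=(b_t)$. Thus $\Phi_b-\tau$ is globally robust. Let $b_t^\star=E(\Phi\mid H_t,A_t=1)-E(\Phi\mid H_t,A_t=0)$, with $b^\star_t=0$ where $p_t\in\{0,1\}$. Then
$$
\Phi^\star:=\Phi_{b^\star}=\tau+\sum_{t=0}^TD_t,\qquad D_t=E(\Phi\mid H_{t+1})-E(\Phi\mid Z_{1:t}),\tag{2}
$$
where $D_0=E(\Phi\mid X_1)-\tau$.

## 3 Robust and Efficient Estimators at a Given Nuisance Rate

### 3.1 The Efficiency Bound

In this section $T$ is fixed, and $\epsilon_t=\epsilon_{t,n}$ is the accuracy of the model for step $t$.

**Assumption 3.1.** For each $t\in[T]$, $\epsilon_t\to0$ and $\sqrt n\,\epsilon_t\to\infty$. For each interval $I\subset[T]$, the sequence $\sqrt n\prod_{t\in I}\epsilon_t$ has a limit in $[0,\infty]$.

Call $I$ *negligible* if this limit is zero, and *active* otherwise. Single steps are active, and so are subintervals of active intervals. Let $s(t)$ be the smallest $s$ for which $[s,t]$ is active. Define
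$$
\psi_0=D_0,\qquad \psi_t=E(D_t\mid Z_{s(t):t},X_{t+1}),\qquad \psi=\sum_{t=0}^T\psi_t,\qquad V=\sum_{t=0}^TE\psi_t^2 .\tag{3}
$$

To state a lower bound, fix a law $P_0$ satisfying Assumption 2.1, with transitions $r^0_t$ and ratios $k_t^0$. It represents the fitted model, and estimators may depend on it in any way. Put $\epsilon_0=\epsilon_1$. Let $\mathcal P_n$ consist of the Markov laws with the same randomization probabilities such that
$$
\Big|\frac{dr_t}{dr^0_t}-1\Big|\le\epsilon_t\ \text{ everywhere}\quad(0\le t\le T),\qquad \|k_t-k^0_t\|\le\epsilon_t\quad(1\le t\le T).
$$
An estimator $\hat\tau$ is *regular over $\mathcal P_n$* if $\sqrt n\{\hat\tau-\tau(P_n)\}$ has one and the same limit law under every sequence $P_n\in\mathcal P_n$.

**Theorem 3.2 (Efficiency bound).** *Suppose Assumption 3.1 holds and $X_2,\ldots,X_T$ have atomless laws under $P_0$. Let $V$ be given by (3) under $P_0$.*

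1. *The limit law of any estimator regular over $\mathcal P_n$ is the convolution of $N(0,V)$ with a probability measure.*
2. *There is an estimator regular over $\mathcal P_n$ with limit $N(0,V)$ and $\sup_{P\in\mathcal P_n}nE_P\{\hat\tau-\tau(P)\}^2\to V$.*
3. *If the limit in Assumption 3.1 is infinite for every active interval, then, with the infimum taken over all estimators,*
$$
\lim_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{P\in\mathcal P_n}nE_P\{\hat\tau-\tau(P)\}^2=V .
$$

Write $V_m$ for the value of $V$ when $s(t)=\max(1,t-m+1)$. This is the classical efficiency bound of the Markov model of order $m$ with known randomization, evaluated at a first-order law. In particular, $V_1$ is the usual Markov bound, and $V_T=\operatorname{Var}(\Phi^\star)$ is the variance of the optimally augmented globally robust estimator.

**Corollary 3.3 (A common rate).** *If $\epsilon_t=n^{-a}$ with $0<a<1/2$, then $V=V_m$ with $m=\min\{T,\lfloor1/(2a)\rfloor\}$. Moreover:*

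1. *$V_1\le\cdots\le V_T$, and $V_1=V_T$ if and only if each $D_t$ is almost surely a function of $(Z_t,X_{t+1})$.*
2. *Let $\Phi=\rho_{1:T}Y$ with $Y$ a function of $X_{T+1}$. Put $v_t=E^\pi(Y\mid X_t)$, $\sigma_t^2=\operatorname{Var}(v_{t+1}\mid Z_t)$ and $w_s=E(\rho_{1:s-1}\mid X_s)$. Then*
$$
V_m=\operatorname{Var}(v_1)+\sum_{t=1}^TE\big\{w_{s(t)}^2\,\rho_{s(t):t}^2\,\sigma_t^2\big\}\le\Lambda\kappa^m\operatorname{Var}^\pi(Y).
$$
3. *In part 2, suppose $p_t=1/2$, $\pi$ always treats, all states and treatments are independent, and $\operatorname{Var}(Y)=1$. Then $V_m=2^m$.*

**Remark 3.4 (When efficiency and global robustness are compatible).** For a one-step excursion with moderators in the current state, $\Phi$ is a sum of functions of the pairs $(Z_t,X_{t+1})$. By the Markov property each $D_t$ is then such a function, so $V_1=V_T$ and global robustness costs nothing. Part 3 shows that this can fail for two steps. Taking $\epsilon_t=1/\log n$ in Theorem 3.2 shows that an estimator which stays regular at arbitrarily slow rates gains nothing from the Markov property.

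**Remark 3.5 (Interpretation).** A continuous state can carry a hidden bit in variation too fine for the sample to resolve. Step $t$ can transmit that bit with strength $\epsilon_t$ while remaining within the error of the fitted model. A first-order process can thus imitate memory across an interval $I$ of strength $\prod_{t\in I}\epsilon_t$.

Supplying further fitted functions at the common rate does not avoid this. The value functions and marginal density ratios of $P_0$ already have uniform error $O(\max_t\epsilon_t)$ throughout $\mathcal P_n$.

### 3.2 An Estimator Achieving the Efficiency Bound

Let $\mathcal S$ be the family of subsets of $[T]$ that contain no negligible interval. For $R\subset[T]$ put
$$
c(R)=\sum_{S\in\mathcal S:\,S\supset R}(-1)^{|S\setminus R|}.
$$
Cutting the time axis at the steps outside $R$ divides $[1,T+1]$ into blocks of consecutive times. Given trajectories $o_1,\ldots,o_{T+1}$, form the *stitched trajectory* $z^R$ by copying each block $[a,b]$ from $o_a$. Steps in $R$ are then observed transitions, and the other steps join two individuals. For fitted functions $\hat k$ and $\hat b$, define
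$$
G_R=\Phi_{\hat b}(z^R)\prod_{t\in[T]\setminus R}\hat k_t(z^R_t,x^R_{t+1}),\qquad G=\sum_{R\subset[T]}c(R)\,G_R .\tag{4}
$$

> **Algorithm 1: Estimator $\hat\tau$**
>
> **Step 1:** Split the individuals into a fixed number $K\ge2$ of equal folds. For each fold, fit $\hat k_t$ and $\hat b_t$ on the other folds.
>
> **Step 2:** Within each fold, average $G$ over all ordered $(T+1)$-tuples of distinct individuals.
>
> **Step 3:** Let $\hat\tau$ be the mean of the $K$ fold averages.
>
> **Step 4:** For individual $i$ and position $a$, average $G$ over the tuples in that individual's fold with $i$ in position $a$, and subtract the fold average. Sum over $a$ to obtain $\hat\psi_i$. Put $\hat V=n^{-1}\sum_i\hat\psi_i^2$.

**Theorem 3.6 (Bias and asymptotic normality).** *Suppose Assumptions 2.1 and 3.1 hold, $0\le\hat k_t\le\Lambda$, and the $\hat b_t$ are uniformly bounded.*

1. *Given the fitted functions, and for independent arguments with law $P$,*
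$$
|EG-\tau|\le\|\Phi_{\hat b}\|_\infty\sum_{S\notin\mathcal S}\Lambda^{T-|S|}\prod_{t\in S}\|\hat k_t-k_t\| .
$$
2. *If $\|\hat k_t-k_t\|=O_P(\epsilon_t)$ and $\|\hat b_t-b_t^\star\|_{L_2(P)}=o_P(1)$ for each $t$, then*
$$
\sqrt n(\hat\tau-\tau)=\sqrt n\,\mathbb P_n\psi+o_P(1)\xrightarrow{d}N(0,V),\qquad \hat V\xrightarrow{p}V .
$$

**Remark 3.7 (Robustness).** With a common rate and $m<T$, the bias is $O_P(\epsilon^{m+1})$. The $L_2$ norms control such long products because the arguments of the nuisance functions are not nested: each state enters only two ratios. No rate is needed for $\hat b$.

Accurate steps also compensate for inaccurate neighbors. If the errors alternate between $1/\log n$ and $n^{-0.3}$, no window in (3) is longer than three steps. If no interval is negligible, then $c(R)=1(R=[T])$, and Algorithm 1 is the cross-fitted globally robust estimator.

**Remark 3.8 (Links and moderators).** For a continuously differentiable function $\beta=\varphi(P\Phi_1,\ldots,P\Phi_d)$, the convolution and normality statements hold with $\Phi=\sum_j(\partial_j\varphi)\Phi_j$. The lower-bound proof uses only continuity in the means and the derivative along paths. The upper bound follows from the delta method. This covers the effects of Section 2.2.

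### 3.3 Comparison with Existing Estimators

Table 1 compares estimators of a policy mean when all nuisance errors are of order $\epsilon$ and $1\le m<T$.

**Table 1.** Bias, sufficient rate and asymptotic variance.

| Estimator | Order of bias | Sufficient rate | Variance |
|---|---|---|---|
| Augmented inverse probability weighting (globally robust) | $0$ | $o(1)$ | $V_T$ |
| Double reinforcement learning (Kallus and Uehara, 2020) | $\epsilon^2$ | $o(n^{-1/4})$ | $V_1$ |
| One-step estimator based on (3) with window $m$ | $\epsilon^2$ | $o(n^{-1/4})$ | $V_m$ |
| Algorithm 1 with window $m$ | $\epsilon^{m+1}$ | $o(n^{-1/(2m+2)})$ | $V_m$ |

Lengthening the window of an orthogonal score does not by itself reduce the order of its bias. The next result shows that no other choice of score repairs this.

**Proposition 3.9 (Sample averages are not minimax).** *Let $T=3$, $\epsilon_t=n^{-1/5}$ and $0<\varrho<1$. There are a policy mean and a law $P_0$ for which the minimax constant in Theorem 3.2 is $4$, while every sequence of functions $\varphi_n$, possibly depending on $P_0$, satisfies*
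$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_n}nE_P\{\mathbb P_n\varphi_n-\tau(P)\}^2\ge4+\varrho^2 .
$$

## 4 Finite-Sample Theory for Many Decision Points

The remainder terms behind Theorem 3.6 may depend exponentially on $T$. We now remove this dependence for $\tau=E\{\rho_{1:T}\,y(X_{T+1})\}$, where $|y|\le1$ and $\rho_t\le\kappa$. The functions $\hat k_t$ are fixed, for instance fitted on separate data. Put $\rho_{T+1}=y$ and $\hat k_{T+1}=1$, and let $X_{T+2}$ be a constant.

For $s\le t\le T+1$ and $R\subset[s,t-1]$, stitch $z^R_{s:t}$ from $o_s,\ldots,o_t$ as before. For a function $\nu$ of $X_s$, define
$$
W_{s,t}[\nu](x')=\sum_{R\subset[s,t-1]}\nu(x_s^R)\prod_{u=s}^t\rho_u(z_u^R)\prod_{u\in[s,t-1]\setminus R}\{-\hat k_u(z^R_u,x^R_{u+1})\}\;\hat k_t(z_t^R,x').
$$

> **Algorithm 2: Estimator $\tilde\tau_m$**
>
> **Step 1:** Form $T+1$ disjoint batches of individuals. Batch $t$ consists of $m+1$ groups, labeled $t-m,\ldots,t$, each of size $N=\lfloor n/\{(T+1)(m+1)\}\rfloor$.
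>
> **Step 2:** Put $\hat\nu_1=1$. For $t=1,\ldots,T+1$, let $\hat\nu_{t+1}$ be the average of $\sum_{s=\max(1,t-m)}^tW_{s,t}[\hat\nu_s]$ as each $o_a$ ranges over group $a$ of batch $t$.
>
> **Step 3:** Let $\tilde\tau_m$ be the number $\hat\nu_{T+2}$ truncated to $[-1,1]$.

The sums can be accumulated block by block with matrix–vector products, so the cost is polynomial in $n$ and $T$.

**Theorem 4.1 (Upper bound).** *Suppose Assumption 2.1 holds, $0\le\hat k_t\le\Lambda$, and $\|\hat k_t-k_t\|\le\epsilon\le\kappa^{-1/2}$ for all $t\in[T]$. If $1\le m\le T$ and $n\ge(T+1)(m+1)$, then*
$$
E(\tilde\tau_m-\tau)^2\le C\left\{T^2(\kappa\epsilon^2)^{m+1}1(m<T)+\frac{T^2m^6\kappa^{m+1}}{n}+\frac{T^3m^4(2\kappa\Lambda)^{2m+2}}{n^2}\right\},
$$
*where $C$ depends only on $\Lambda$.*

In particular, if $\epsilon=n^{-a}$ for any $a>0$, a fixed $m$ gives risk $O(T^2/n)$, with a constant free of $T$.

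For the converse, fix $\kappa>1$ and $\Lambda\ge2$. An *instance* consists of state spaces, a design, a policy, an outcome $y$ and functions $\hat k_t$ obeying the bounds above. Its minimax risk is taken over the laws satisfying Assumption 2.1 with $\max_t\|\hat k_t-k_t\|\le\epsilon$. Let $\mathfrak R(n,T,\epsilon)$ be the supremum of the minimax mean squared error over instances.

**Theorem 4.2 (The effective horizon).** *For $0<\epsilon\le1$ and $1\le m\le T$,*
$$
\mathfrak R(n,T,\epsilon)\ge\frac1{32}\min\Big\{\Big(\frac\epsilon6\Big)^{2m},\ \frac{\kappa^m}n\Big\}.
$$
*Put $T_{\rm eff}=\min\{T,\log n/(2\log(1/\epsilon))\}$. If $\epsilon\to0$, $T_{\rm eff}\to\infty$ and $\log T=o(T_{\rm eff})$, then*
$$
\mathfrak R(n,T,\epsilon)=n^{-1}\kappa^{\{1+o(1)\}T_{\rm eff}} .
$$

## 5 Discussion

Globally robust estimation and efficient Markov estimation are the end points of one sequence of optimal procedures. The accuracy of the transition models determines how many decision points must be covered by the known randomization probabilities.

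The results have several limits. For $m<T$ the estimators rely on the Markov property, and the analyst must specify a rate in order to choose $m$. Bounded dependence excludes a continuous covariate that is carried unchanged from one state to the next. We impose neither time-homogeneous transitions nor a parametric model for the CEE, and either restriction could lower the bound.

When an active product is exactly of order $n^{-1/2}$, we obtain the bound for regular estimators but not the minimax constant. The powers of $T$ and $m$ in Theorem 4.1 are not claimed to be sharp. We have not evaluated the estimators numerically.

# Appendix

Appendix A analyzes the stitched estimator. Appendix B proves the efficiency bound, Appendix C proves the comparison with sample averages, and Appendix D treats many decision points.

## A Asymptotic Theory for the Stitched Estimator

For every $I\subset[T]$, including the empty set,
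$$
\sum_{R\supset I}c(R)=\sum_{S\in\mathcal S}\ \sum_{R:\,I\subset R\subset S}(-1)^{|S\setminus R|}=1(I\in\mathcal S).\tag{5}
$$
If the arguments of $G_R$ are independent with law $P$, the stitched trajectory $z^R$ has law
$$
\prod_{t\in R}k_t(z_t,x_{t+1})\prod_{t=1}^{T+1}\lambda_t(dz_t).\tag{6}
$$

For a bounded kernel $G$, define its projection by $\psi_G(o)=\sum_{a=1}^{T+1}\{E(G\mid O_a=o)-EG\}$. Let $U_n$ be the average of $G$ over ordered tuples of distinct members of a sample of size $n$. The variance formula of Hoeffding (1948) gives
$$
E(U_n-EG-\mathbb P_n\psi_G)^2\le C_T\|G\|_\infty^2/n^2 ,\tag{7}
$$
where $C_T$ depends only on $T$.

**Lemma A.1 (Mean).** *Put $e_t=k_t-\hat k_t$ and*
$$
\mu_S=\int\Phi_{\hat b}\prod_{t\in S}e_t\prod_{t\in[T]\setminus S}\hat k_t\ \prod_{t=1}^{T+1}d\lambda_t .
$$
*Then $EG-\tau=-\sum_{S\notin\mathcal S}\mu_S$, and $|\mu_S|\le\|\Phi_{\hat b}\|_\infty\Lambda^{T-|S|}\prod_{t\in S}\|e_t\|$.*

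*Proof.* Substituting $k_t=\hat k_t+e_t$ in (6) gives $EG_R=\sum_{S\subset R}\mu_S$. By (5), $EG=\sum_{S\in\mathcal S}\mu_S$. Also $\tau=P\Phi_{\hat b}=EG_{[T]}=\sum_S\mu_S$. This proves the identity.

For functions $f_t(z_t,z_{t+1})$, let $\mathsf F_t:L_2(\lambda_{t+1})\to L_2(\lambda_t)$ be the integral operator with kernel $|f_t|$. Its norm is at most $\|f_t\|$ by the Cauchy–Schwarz inequality. Therefore
$$
\int\prod_t|f_t|\prod_td\lambda_t=\langle1,\mathsf F_1\cdots\mathsf F_T1\rangle\le\prod_t\|f_t\| ,
$$
which gives the bound. ∎

**Lemma A.2 (Projection).** *Let $G^\star$ be the kernel (4) with $\hat k=k$ and $\hat b=b^\star$. Then $\psi_{G^\star}=\psi$ almost surely.*

*Proof.* Put $F_{a,b}=E(\Phi^\star\mid Z_{a:b})-\tau$ and $F_{a,a-1}=0$. By (1) and (6), $EG_R^\star=\tau$. If $[a,b]$ is a block for $R$, then
$$
E(G^\star_R\mid O_a)=\int\Phi^\star\prod_{t<a}k_t\prod_{t\ge b}k_t\prod_{t\notin[a,b]}d\lambda_t=\tau+F_{a,b}.
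$$
If no block starts at $a$, then $G^\star_R$ does not involve $O_a$. Hence $\psi_{G_R^\star}$ is the sum of $F_{a,b}$ over the blocks.

Put $\Delta_{a,t}=F_{a,t+1}-F_{a,t}$, and let $a_R(t)$ be the start of the block containing time $t+1$. For $s\le t$, we have $a_R(t)\le s$ exactly when $[s,t]\subset R$. Telescoping within blocks gives
$$
\psi_{G^\star_R}=\sum_{t=0}^T\Delta_{a_R(t),t}=\sum_{t=0}^T\Big\{\Delta_{t+1,t}+\sum_{s=1}^t1([s,t]\subset R)\,(\Delta_{s,t}-\Delta_{s+1,t})\Big\}.
$$
An interval belongs to $\mathcal S$ exactly when it is active. Multiplying by $c(R)$, summing and using (5), we obtain
$$
\psi_{G^\star}=F_{1,1}+\sum_{t=1}^T\Delta_{s(t),t}.
$$

By (2), $F_{1,1}=D_0$. To evaluate $\Delta_{s,t}$ for $s\le t$, consider each $D_u$ in (2). For $u>t$ both conditional expectations vanish. For $u<t$ they agree, by the Markov property. For $u=t$ we have $E(D_t\mid Z_{s:t})=0$. We also have $E(D_t\mid Z_{s:t+1})=E(D_t\mid Z_{s:t},X_{t+1})$, because $A_{t+1}$ is independent of $H_{t+1}$ given $X_{t+1}$. Thus $\Delta_{s(t),t}=\psi_t$. ∎

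**Proof of Theorem 3.6.** Part 1 is Lemma A.1.

For part 2, consider one fold and condition on its fitted functions. Each $S\notin\mathcal S$ contains a negligible interval, so $EG-\tau=o_P(n^{-1/2})$. Write
$$
G_R-G^\star_R=\Phi_{\hat b}\Big(\prod_{t\notin R}\hat k_t-\prod_{t\notin R}k_t\Big)+(\Phi_{\hat b}-\Phi^\star)\prod_{t\notin R}k_t .
$$
By (1), (6) and boundedness, the $L_2$ norm of this difference is at most a constant times $\sum_t\|e_t\|+\|\Phi_{\hat b}-\Phi^\star\|_{L_2(P)}$, which is $o_P(1)$. Lemma A.2 gives $\|\psi_G-\psi\|_{L_2(P)}=o_P(1)$.

Both $\psi_G$ and $\psi$ have mean zero. By (7) and Chebyshev's inequality, the fold average of $G$ equals $\tau$ plus the fold average of $\psi$ plus $o_P(n^{-1/2})$. Averaging over folds proves the expansion. The $\psi_t$ are martingale differences by the Markov property, so $E\psi^2=V$, and the central limit theorem applies.

Given $O_i$, each average over tuples containing $i$ in Step 4 is a U-statistic in the other individuals with a bounded kernel. Hence $E\{\hat\psi_i-\psi_G(O_i)\}^2=O(1/n)$. It follows that $n^{-1}\sum_i\{\hat\psi_i-\psi(O_i)\}^2=o_P(1)$, so $\hat V\to V$ in probability. ∎

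## B The Efficiency Bound

### B.1 Lemmas

Let $Z_0$ be a constant, and regard $\{0\}$ as an active interval with $s(0)=0$. An *elementary score on* $I=[s,t]$, where $I\subset[T]$ or $I=\{0\}$, is a function
$$
h=\prod_{u\in I}a_u(Z_u)\,\{f(X_{t+1})-r_t^0f(Z_t)\},\qquad |a_u|\le1,\quad|f|\le1 .
$$
Here $r^0_tf(z)=\int f\,dr_t^0(\cdot\mid z)$. Let $\mathcal G$ be the linear span of the elementary scores on active intervals.

**Lemma B.1 (Tangent space).** *The function $\psi$ lies in the $L_2(P_0)$ closure of $\mathcal G$, and $P_0(\Phi g)=P_0(\psi g)$ for all $g\in\mathcal G$.*

*Proof.* Let $\mathcal L_t$ be the space of square integrable functions of $(Z_{s(t):t},X_{t+1})$ with mean zero given $Z_{s(t):t}$. By the Markov property they also have mean zero given $Z_{1:t}$. The spaces $\mathcal L_t$ are therefore mutually orthogonal. Moreover $\psi_t\in\mathcal L_t$, and for $h\in\mathcal L_t$,
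$$
P_0(\Phi h)=P_0(D_th)=P_0(\psi_th)=P_0(\psi h).
$$
Every elementary score on an active interval ending at $t$ lies in $\mathcal L_t$.

Products of bounded functions of the separate coordinates span a dense subspace of the square integrable functions of $(Z_{s(t):t},X_{t+1})$. The orthogonal projection onto $\mathcal L_t$ subtracts the mean given $Z_{s(t):t}$, and so maps these products to multiples of elementary scores. Hence $\mathcal L_t$ lies in the closure of $\mathcal G$. ∎

Let $h_1,\ldots,h_J$ be elementary scores on intervals $I_j=[s_j,t_j]$. For $\theta\in\mathbb R^J$ define $Q_\theta$ by
$$
\frac{dQ_\theta}{dP_0}=\sum_{\mathcal J}\ \prod_{j\in\mathcal J}\theta_jh_j .\tag{8}
$$
The sum is over the sets $\mathcal J\subset[J]$ whose intervals are pairwise disjoint, and the empty set contributes $1$. In general $Q_\theta$ is not Markov.

**Lemma B.2 (Markov laws can imitate memory).** *Suppose $X_2,\ldots,X_T$ have atomless laws under $P_0$. Let $\theta_j=\prod_{u\in I_j}\delta_{ju}$, where*
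$$
\bar\delta_u:=2\sum_{j:\,u\in I_j}|\delta_{ju}|\le1\quad\text{for all }u.
$$
*Then $Q_\theta$ is a probability measure. There are random Markov laws $P^M$, $M\ge1$, with the given randomization and transitions $r_u=\ell_ur_u^0$, where $|\ell_u-1|\le\bar\delta_u$. With $E_\sigma$ denoting expectation over their randomness, the following hold as $M\to\infty$ for each fixed $n$.*

1. *$E_\sigma(P^M)^{\otimes n}\to Q_\theta^{\otimes n}$ in total variation.*
2. *$E_\sigma(P^MF-Q_\theta F)^2\to0$ for every bounded measurable $F$.*
3. *For every estimator $\hat\tau$ and bounded Lipschitz function $\chi$,*
$$
E_\sigma E_{P^M}\chi(\hat\tau-P^M\Phi)\to E_{Q_\theta}\chi(\hat\tau-Q_\theta\Phi).
$$

*Proof.* For $2\le u\le T$, partition the range of $X_u$ into $M$ cells of $P_0$-probability $1/M$. For $s_j<u\le t_j$, let $\sigma_{ju}$ be constant on each cell. Its values are uniform signs, independent across cells, $j$ and $u$. At the ends of the interval put $\sigma_{j,s_j}=1$ and $\sigma_{j,t_j+1}=f_j$, where $a_{ju}$ and $f_j$ are the factors of $h_j$. For $z=(x,a)$ define
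$$
\ell_u(z,x')=1+\sum_{j:\,u\in I_j}\delta_{ju}\,a_{ju}(z)\,\sigma_{ju}(x)\,\{\sigma_{j,u+1}(x')-r^0_u\sigma_{j,u+1}(z)\}.
$$
Then $|\ell_u-1|\le\bar\delta_u$, and $\ell_ur^0_u$ is a transition kernel. The resulting Markov law $P^M$ has density $\prod_u\ell_u$ with respect to $P_0$.

For $s_j\le u<t_j$, bounded dependence gives
$$
E_\sigma\{r_u^0\sigma_{j,u+1}(z)\}^2=\sum_{\text{cells }B}r^0_u(B\mid z)^2\le\Lambda/M .
$$
Let $\tilde\ell_u$ be $\ell_u$ with these centering terms deleted, keeping the centering term at $u=t_j$. All factors are bounded and their number is fixed. Hence $E_\sigma\prod_{i,u}\ell_u(O_i)$ and $E_\sigma\prod_{i,u}\tilde\ell_u(O_i)$ differ by $O(M^{-1/2})$, uniformly in the data.

Outside an event of $P_0^{\otimes n}$-probability at most $Tn^2/M$, no two individuals occupy the same cell at the same time. The signs attached to different individuals are then independent, so
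$$
E_\sigma\prod_{i,u}\tilde\ell_u(O_i)=\prod_iE_\sigma\prod_u\tilde\ell_u(O_i).
$$
Expand $\prod_u\tilde\ell_u$. A term selects, at each step, either the constant $1$ or one index $j$. The random sign $\sigma_{ju}(X_u)$ occurs once for each of the steps $u-1$ and $u$ at which $j$ is selected. A term therefore survives $E_\sigma$ only if each $j$ is selected on all of $I_j$ or on none of it. The surviving terms are exactly those of (8).

The densities are bounded uniformly in $M$, so part 1 follows. The case $n=1$ shows that $Q_\theta$ is a probability measure. The cases $n=1,2$ give convergence of the first two moments of $P^MF$, which proves part 2. For part 3, replace $P^M\Phi$ by $Q_\theta\Phi$ using part 2, and then apply part 1. ∎

For each $g\in\mathcal G$, fix a representation $g=\sum_{j=1}^J\vartheta_jh_j$ by elementary scores on active intervals, and put $Q_{v,g}=Q_{v\vartheta}$. For small $|v|$ this is a probability measure by Lemma B.2. Its density is $1+vg+O(v^2)$ uniformly. The path is therefore differentiable in quadratic mean with score $g$. By Lemma B.1, the derivative of $Q_{v,g}\Phi$ at zero is $P_0(\psi g)$.

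**Lemma B.3 (Transfer).** *For each $g\in\mathcal G$ there is $x_0>0$ with the following property. Fix $|x|\le x_0$ and put $Q=Q_{x/\sqrt n,g}$. For all large $n$, every estimator $\hat\tau$ and every bounded Lipschitz $\chi$,*
$$
\inf_{P\in\mathcal P_n}E_P\chi\{\sqrt n(\hat\tau-P\Phi)\}\le E_Q\chi\{\sqrt n(\hat\tau-Q\Phi)\}\le\sup_{P\in\mathcal P_n}E_P\chi\{\sqrt n(\hat\tau-P\Phi)\}.
$$
*If every active interval has an infinite limit, this holds for every real $x$.*

*Proof.* Put $\eta=1/\{8J\Lambda(1+\Lambda)\}$. Take $\delta_{ju}=\eta\epsilon_u$ for $s_j\le u<t_j$, and choose $\delta_{jt_j}$ so that $\prod_{u\in I_j}\delta_{ju}=x\vartheta_j/\sqrt n$. Then $|\delta_{jt_j}|\le\eta\epsilon_{t_j}$ provided that
$$
|x\vartheta_j|\le\eta^{|I_j|}\sqrt n\prod_{u\in I_j}\epsilon_u .
$$
Since $I_j$ is active, this holds for small $|x|$ and large $n$. If the limits are infinite, it holds for every fixed $x$ and large $n$. In either case $\bar\delta_u\le2J\eta\epsilon_u\le\epsilon_u$, which is the first constraint defining $\mathcal P_n$.

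For the second constraint, take $n$ large enough that $1/2\le dP^M/dP_0\le2$. The law of $X_{t+1}$ under $P^M$ has density
$$
\gamma_t(x')=P^M\{\ell_t(Z_t,x')\,k^0_t(Z_t,x')\}\ge1/2
$$
almost everywhere with respect to its law under $P_0$. Since $k_t=k_t^0\ell_t/\gamma_t$,
$$
|k_t-k_t^0|\le2\Lambda(1+\Lambda)\bar\delta_t+2\Lambda\,|P^Mk^0_t(Z_t,x')-1| .
$$
The first term is at most $\epsilon_t/2$. By Lemma B.2(2) and bounded convergence, $P^Mk_t^0(Z_t,\cdot)$ tends to $Qk^0_t(Z_t,\cdot)$ in $L_2(P_0)$, in probability, as $M\to\infty$. Because $P_0k^0_t(Z_t,x')=1$ almost everywhere, this limit is $1+O(n^{-1/2})=1+o(\epsilon_t)$ uniformly.

Thus, for each large $n$, $P^M\in\mathcal P_n$ with probability tending to one as $M\to\infty$. Lemma B.2(3) completes the proof. ∎

### B.2 Proof of Theorem 3.2

We use Theorems 25.20 and 25.21 of van der Vaart (1998) in the following form. Let $\mathcal G$ be a linear space of scores, each belonging to a path $Q_{v,g}$ that is differentiable in quadratic mean at $P_0$. Suppose the target has derivative $P_0(\psi g)$ along that path, with $\psi$ in the closure of $\mathcal G$. Write $Q_{n}^g=Q_{1/\sqrt n,g}$ and $V=P_0\psi^2$.

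- If $\sqrt n\{\hat\tau-\tau(Q^g_n)\}$ has the same limit law under $Q^g_n$ for all $g$, that law is a convolution of $N(0,V)$ with a probability measure.
- For any estimator and any subconvex loss $\chi$,
$$
\sup_{\mathcal F\subset\mathcal G\text{ finite}}\ \liminf_{n}\ \max_{g\in\mathcal F}E_{Q_n^g}\chi[\sqrt n\{\hat\tau-\tau(Q^g_n)\}]\ge\int\chi\,dN(0,V).
$$

The paths constructed above satisfy these conditions.

*Part 1.* Let $L$ be the limit law of an estimator regular over $\mathcal P_n$, and fix $g\in\mathcal G$. Both extremes in Lemma B.3 tend to $\int\chi\,dL$. The centered estimator therefore has limit $L$ under $Q_{x/\sqrt n,g}$ for $|x|\le x_0$.

To reach $x=1$, take any subsequence. Along a further subsequence, $(\sqrt n(\hat\tau-P_0\Phi),\sqrt n\,\mathbb P_ng)$ converges in law under $P_0$ to some $(W,\Xi)$ with $\Xi$ normal. By Le Cam's third lemma, the limiting characteristic function under $Q_{x/\sqrt n,g}$ is
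$$
\omega\mapsto E\exp\big[i\omega\{W-xP_0(\psi g)\}+x\Xi-x^2P_0g^2/2\big].
$$
For fixed $\omega$ this is an entire function of $x$ that is constant on $[-x_0,x_0]$. It is therefore constant, and the limit at $x=1$ is $L$. The convolution theorem now applies.

*Part 2.* Use the U-statistic with kernel (4) on the full sample, with $\hat k=k^0$ and with $\hat b$ equal to $b^\star$ computed under $P_0$. This bounded kernel does not depend on $n$. By Lemma A.1 its bias is $o(n^{-1/2})$ uniformly over $\mathcal P_n$.

The laws in $\mathcal P_n$ tend uniformly to $P_0$ in total variation. By Lemma A.2, the variance of the projection therefore tends uniformly to $V$. Inequality (7) gives the mean squared error. The central limit theorem for bounded triangular arrays gives regularity.

*Part 3.* Apply Lemma B.3 at $x=1$ and the minimax inequality above with $\chi(w)=\min(w^2,B)$. For every sequence of estimators,
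$$
\liminf_n\sup_{P\in\mathcal P_n}nE_P(\hat\tau-P\Phi)^2\ge\int\min(w^2,B)\,dN(0,V)(w).
$$
Let $B\to\infty$ and combine with part 2. ∎

### B.3 Proof of Corollary 3.3

An interval of length $l$ is active exactly when $al\le1/2$, which gives $m$. Part 1 follows from (3) and the conditional Jensen inequality, including its case of equality.

For part 2, $D_t=\rho_{1:t}\{v_{t+1}-E(v_{t+1}\mid Z_t)\}$. By the Markov property, $E(\rho_{1:s-1}\mid Z_{s:t},X_{t+1})=w_s$, which gives the formula. Next, $w_1=1$, and $w_s(x)=E\{\rho_{1:s-1}k_{s-1}(Z_{s-1},x)\}\le\Lambda$ for $s\ge2$. The $t$th summand is thus at most
$$
\Lambda\kappa^mE(w_{s(t)}\rho_{s(t):t}\sigma_t^2)=\Lambda\kappa^mE^\pi\sigma_t^2 .
$$
The martingale decomposition of $Y$ under $\pi$ gives $\operatorname{Var}(v_1)+\sum_tE^\pi\sigma^2_t\le\operatorname{Var}^\pi(Y)$.

In part 3, $w_s=1$, the functions $v_1,\ldots,v_T$ are constant, and $\sigma_T^2=1$. Hence $V_m=E\rho^2_{T-m+1:T}=2^m$. ∎

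## C Comparison with Sample Averages

**Proof of Proposition 3.9.** Let $X_t=(B_t,U_t)$, where $B_t$ is a uniform sign and $U_t$ is uniform on $[-1,1]$. Under $P_0$ let $p_t=1/2$ and $E(B_2B_3)=\varrho$. Let the pair $(B_2,B_3)$ and all remaining variables be mutually independent. Take $\Phi=8A_1A_2A_3B_4$. Then $m=2$ and $\psi=4A_2A_3B_4$, so the minimax constant is $4$.

Consider two pairs $(h,h')$ of single-step scores:
$$
\big(A_2\operatorname{sgn}U_3,\ A_3B_4\operatorname{sgn}U_3\big),\qquad\big((2A_1-1)B_2,\ B_3B_4\big).
$$
The first pair acts on steps 2 and 3, and the second on steps 1 and 3. Their products are $g_1=A_2A_3B_4$ and $g_2=(2A_1-1)B_2B_3B_4$.

Put $\epsilon=n^{-1/5}$. For either pair, the four laws with densities $(1\pm\eta\epsilon h)(1\pm\eta\epsilon h')$ are Markov. They belong to $\mathcal P_n$ for a small constant $\eta$, since all their transition and marginal likelihood ratios are $1+O(\eta\epsilon)$.

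Consider any subsequence on which the normalized maximal risk of $\mathbb P_n\varphi_n$ is bounded. The bias under each of these laws is then $O(n^{-1/2})$. The mixed second difference of the four biases gives
$$
P_0\{(\varphi_n-\Phi)g_i\}=O(n^{-1/2}\epsilon^{-2})\to0,\qquad i=1,2 .
$$
The functions $g_1$ and $g_2$ are centered and orthogonal. They satisfy $P_0g_1^2=1/4$, $P_0(\Phi g_1)=1$, $P_0g_2^2=1$ and $P_0(\Phi g_2)=\varrho$. Bessel's inequality gives $\liminf\operatorname{Var}_{P_0}(\varphi_n)\ge4+\varrho^2$. ∎

## D Many Decision Points

### D.1 Proof of Theorem 4.1

For a function $\nu$ of $X_t$ define
$$
(\mathsf K_t\nu)(x')=E\{\nu(X_t)\,\rho_t(Z_t)\,k_t(Z_t,x')\}.
$$
Define $\hat{\mathsf K}_t$ in the same way from $\hat k_t$, and put $\mathsf E_t=\mathsf K_t-\hat{\mathsf K}_t$. Norms $\|\cdot\|_q$ refer to the marginal laws of the states. Since $E(\rho_t\mid X_t)=1$ and $\rho_t\le\kappa$ for $t\le T$,
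$$
\|\mathsf K_t\nu\|_1\le\|\nu\|_1,\qquad\|\hat{\mathsf K}_t\nu\|_\infty\le\Lambda\|\nu\|_1,\qquad\|\mathsf E_t\nu\|_2\le\bar\epsilon\|\nu\|_2,\tag{9}
$$
where $\bar\epsilon=\sqrt\kappa\,\epsilon\le1$. The middle bound also holds for $t=T+1$, and $\tau=\hat{\mathsf K}_{T+1}\mathsf K_T\cdots\mathsf K_11$.

Put $\mathsf B_{s,t}=\hat{\mathsf K}_t\mathsf E_{t-1}\cdots\mathsf E_s$, so that $\|\mathsf B_{s,t}\nu\|_\infty\le\Lambda\|\nu\|_2$. Define
$$
\Gamma_{s,s}=\mathrm{Id},\qquad\Gamma_{s,t+1}=\sum_{a=\max(s,t-m)}^t\mathsf B_{a,t}\Gamma_{s,a}.\tag{10}
$$

*Step 1: stability and bias.* Expand each $\mathsf K_u$ in $\hat{\mathsf K}_t\mathsf K_{t-1}\cdots\mathsf K_s$ as $\hat{\mathsf K}_u+\mathsf E_u$. By (10), $\Gamma_{s,t+1}$ is the sum of the terms that do not contain $m+1$ consecutive factors $\mathsf E$. Group the other terms by the step $a$ at which the first such run starts:
$$
\hat{\mathsf K}_t\mathsf K_{t-1}\cdots\mathsf K_s-\Gamma_{s,t+1}=\sum_{a=s}^{t-m-1}\hat{\mathsf K}_t\mathsf K_{t-1}\cdots\mathsf K_{a+m+1}\,\mathsf E_{a+m}\cdots\mathsf E_a\,\Gamma_{s,a}.
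$$
The sum is empty if $m=T$. Put $\alpha=\Lambda T\bar\epsilon^{m+1}1(m<T)$, and let $\gamma$ be the largest $L_2$ operator norm of any $\Gamma_{s,t}$. By (9), $\gamma\le\Lambda+\alpha\gamma$. If $\alpha\le1/2$, it follows that
$$
\gamma\le2\Lambda,\qquad|\Gamma_{1,T+2}1-\tau|\le2\Lambda\alpha .\tag{11}
$$

*Step 2: one update.* Fix $\nu$, $x'$ and $s\le t\le s+m$. Write $W=W_{s,t}[\nu](x')$, and let $(\hat{\mathsf B}_{s,t}\nu)(x')$ be its average over the groups of batch $t$. Applying (6) on $[s,t]$ and summing over $R$ gives $EW=(\mathsf B_{s,t}\nu)(x')$.

The average involves one individual from each of at most $m+1$ independent groups. In the orthogonal decomposition of $W$, averaging divides the variance of a component involving $d$ groups by $N^d$. Therefore
$$
\operatorname{Var}\{(\hat{\mathsf B}_{s,t}\nu)(x')\}\le\frac1N\sum_{a=s}^t\operatorname{Var}\{E(W\mid O_a)\}+\frac{EW^2}{N^2}.
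$$
Bounding each term of $W$ gives $EW^2\le(2\kappa\Lambda)^{2m+2}\|\nu\|_2^2$.

Only terms with a block $[a,b]$, for some $b$, depend on $O_a$. For fixed $b$, their conditional expectations sum to $\pm f_a(X_a)\,\rho_{a:b}\,\zeta_b(Z_b)$, where
$$
f_s=\nu,\quad f_a=\mathsf B_{s,a-1}\nu\ \ (a>s),\qquad\zeta_t(z)=\hat k_t(z,x'),\quad\zeta_b(z)=\{\mathsf B_{b+1,t}\hat k_b(z,\cdot)\}(x')\ \ (b<t).
$$
We have $\|f_a\|_2\le\Lambda\|\nu\|_2$, $|\zeta_b|\le\Lambda^2$ and $E(\rho^2_{a:b}\mid X_a)\le\kappa^{m+1}$. Summing over $b$ and $a$ and integrating over $x'$ gives
$$
E\|(\hat{\mathsf B}_{s,t}-\mathsf B_{s,t})\nu\|_2^2\le v\|\nu\|_2^2,\qquad v=\frac{(m+1)^3\Lambda^6\kappa^{m+1}}N+\frac{(2\kappa\Lambda)^{2m+2}}{N^2}.\tag{12}
$$

*Step 3: accumulation.* Put
$$
\xi_{t+1}=\sum_{s=\max(1,t-m)}^t(\hat{\mathsf B}_{s,t}-\mathsf B_{s,t})\hat\nu_s .
$$
Batch $t$ is independent of $\hat\nu_1,\ldots,\hat\nu_t$, so the $\xi_t$ are martingale differences. Let $L=\max_tE\|\hat\nu_t\|_2^2$, which is finite. By (12), $E\|\xi_t\|^2_2\le(m+1)^2vL$. Induction using (10) gives
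$$
\hat\nu_t=\Gamma_{1,t}1+\sum_{s=2}^t\Gamma_{s,t}\xi_s ,
$$
and these summands are orthogonal in mean square.

Put $\omega=4\Lambda^2(T+1)(m+1)^2v$, and suppose $\alpha\le1/2$ and $\omega\le1/2$. By (11), $L\le4\Lambda^2+\omega L$, so $L\le8\Lambda^2$. Hence
$$
E(\hat\nu_{T+2}-\tau)^2\le4\Lambda^2\alpha^2+8\Lambda^2\omega .
$$
Truncation cannot increase the error, because $|\tau|\le1$. If $\alpha>1/2$ or $\omega>1/2$, we use $(\tilde\tau_m-\tau)^2\le4$ instead. In every case the risk is at most $16\Lambda^2(\alpha^2+\omega)$. Substituting $N\ge n/\{2(T+1)(m+1)\}$ proves the theorem. ∎

### D.2 Proof of Theorem 4.2

Let the states take values in $[0,1]$, let $p_t=1/\kappa$, and let $\pi$ always treat. Take $y=1$ on $[0,1/2]$, $y=-1$ elsewhere, and $\hat k_t=1$. Under $P_0$ let the states be uniform and all variables independent, so that $\tau(P_0)=0$. Put
$$
h=y(X_{T+1})\prod_{u=T-m+1}^TA_u,\qquad\theta=\min\Big\{\Big(\frac\epsilon6\Big)^m,\ \frac12\Big(\frac{\kappa^m}n\Big)^{1/2}\Big\}.
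$$
Apply Lemma B.2 to this single elementary score, with $\delta_u=\theta^{1/m}\le\epsilon/6$. Under $P^M$ every transition density lies in $[1-\epsilon/3,1+\epsilon/3]$, and hence so does every marginal density. Therefore $|k_t-1|\le\epsilon$ and $k_t\le2$, so each $P^M$ is among the permitted laws.

We may restrict attention to estimators with values in $[-1,1]$. By Lemma B.2(3), the maximal risk of such an estimator is at least its risk under $Q=(1+\theta h)P_0$ for the target $Q\Phi=\theta$. It is also at least its risk under $P_0$.

The chi-square divergence of $Q$ from $P_0$ is $\theta^2\kappa^{-m}\le1/(4n)$. For the $n$-fold products it is at most $e^{1/4}-1<1$, so their total variation distance is at most $1/2$. Since $w^2+(w-\theta)^2\ge\theta^2/2$ for all $w$, the two risks sum to at least $\theta^2/4$. The larger is at least $\theta^2/8$, which proves the first claim.

For the second claim, use the lower bound with
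$$
m=\min\Big\{T,\Big\lfloor\frac{\log n}{2\log(6/\epsilon)+\log\kappa}\Big\rfloor\Big\}=\{1+o(1)\}T_{\rm eff}.
$$
This choice gives $(\epsilon/6)^{2m}\ge\kappa^m/n$, so $\mathfrak R\ge\kappa^m/(32n)$.

For the upper bound, use Theorem 4.1 with
$$
m=\min\Big\{T,\Big\lceil\frac{\log n}{\log\{1/(\kappa\epsilon^2)\}}\Big\rceil\Big\}=\{1+o(1)\}T_{\rm eff}.
$$
Since $\epsilon\to0$, both $m$ and $\log T$ are $o(\log n)$, so the sample size condition holds for large $n$. The first term in Theorem 4.1 is at most $T^2/n$, and the third is $o(1/n)$. The second is $n^{-1}\kappa^{\{1+o(1)\}T_{\rm eff}}$, because $m\le T$ and $\log T=o(T_{\rm eff})$. ∎
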